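# A Short Proof for Learning with Errors and Omissions in Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisht, Bshouty and Khoury proved that if a projection-closed class is learnable in polynomial time from membership and equivalence queries, then it remains so when the teacher withholds or falsifies its answers on $\ell$ assignments.

We give a shorter proof with the same bounds. A copy of the error-free learner runs on each part of a partition of the cube, and a part is halved whenever its copy breaks the record for running time in its dimension. This rule needs no estimate of the running time or of $\ell$, and it also tolerates false counterexamples. Changing the rule gives the theorem for omissions.

## 1 Introduction

Angluin, Krikis, Sloan and Turán [AKST97] studied two kinds of faulty membership query in exact learning. A *limited* query may go unanswered, and a *malicious* query may be answered falsely. They asked whether polynomial time learnability with the first kind implies it with the second. Bisht, Bshouty and Khoury [BBK08] showed that, for classes closed under projection, both models are equivalent to the error-free one. If the error-free learner takes time $t$ and $\ell$ assignments are affected, they obtain time $O(n\ell t)$ for omissions (their Theorem 15) and $O(n(\ell+t)^2)$ for errors, including errors in equivalence queries (their Theorem 17).

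In this paper we prove both theorems from scratch. The proof in [BBK08] for errors first assumes that $t$ is known, so that a run of more than $t$ steps certifies a lie. It then removes this assumption with a second algorithm, which guesses $t$ and $\ell$, clocks the first, and restarts it with doubled guesses.

Our observation is that there is no need to certify a lie. We split a subcube as soon as its learner has run longer than every other learner of the same dimension. In each dimension, at most $t$ records are set by learners that heard only the truth, and at most $\ell$ by the others. So $t+\ell$ bounds both the number of splits in a dimension and the length of every run, which gives $O(n(\ell+t)^2)$ directly. The same halving procedure handles omissions, so the isolating sets of terms and the separate algorithm that [BBK08] uses for them are also unnecessary. We do not treat the further results of [BBK08] on large structured sets of omissions.

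Several ingredients are borrowed. The parallel simulation on subcubes, the halving, the treatment of single points, and the count of at most $\ell$ faulty subcubes per dimension all come from [BBK08], which builds on Bshouty's divide and conquer method [B97]. What we add is the record rule and its analysis. Replacing doubling by a parameter that adjusts during the run is a familiar idea in on-line learning; see, for example, [ACG02]. Bennet and Bshouty [BB05] extend the equivalence to attribute-efficient learning and report improvements to the earlier algorithms. We know that work only from its abstract, so our detailed comparison is with [BBK08].

Sections 2 and 3 fix the notation and the models. Section 4 gives the simulation. Section 5 applies it to omissions and Section 6 to errors.

## 2 Preliminaries

Let $n\ge 1$ and $0\le d\le n$. We identify a string $w\in\{0,1\}^{n-d}$ with the *cell*
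$$\{(y,w) : y\in\{0,1\}^d\}$$
of *dimension* $d$. Distinct cells of the same dimension are disjoint. A cell of dimension $0$ is a *point*. Any other cell $w$ is the disjoint union of its halves $0w$ and $1w$. For $f:\{0,1\}^n\to\{0,1\}$ put $f_w(y)=f(y,w)$.

A class $C$ of boolean functions is *closed under perfect projection* if fixing the last variable of a member of $C$ always gives a member of $C$. Then $f\in C$ implies $f_w\in C$ for every $w$. Every class closed under projection, that is, under fixing any set of variables, has this property.¹

¹ One may instead regard $f_w$ as a function of $n$ variables that ignores the fixed ones. In that case run each copy below on $n$ variables, substitute $w$ for the fixed coordinates in its queries and hypotheses, and give it counterexamples in full. The proofs do not change.

## 3 The Learning Models

Let $f\in C$ be the target. The membership query $\mathrm{MQ}(a)$ is answered by $f(a)$. The equivalence query $\mathrm{EQ}(h)$, where $h$ is a circuit, is answered by "Yes" if $h\equiv f$, and otherwise by a *counterexample* $a$ with $h(a)\ne f(a)$.

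In the two faulty models, all faults lie in a set $L$ of at most $\ell$ assignments, where $\ell\ge1$. The learner knows neither $L$ nor $\ell$.

1. **Limited queries.** Membership queries are answered "I don't know" on $L$ and correctly elsewhere. An equivalence query is answered "Yes" if $h$ agrees with $f$ outside $L$, and otherwise by a true counterexample outside $L$.
2. **Malicious queries.** Membership queries on $L$ may be answered falsely. An equivalence query may return an element of $L$ that is not a counterexample, and may do so repeatedly. Once it has returned an assignment as a true counterexample, it never returns it as a false one.

In both models it suffices to find a hypothesis that is answered "Yes".

From now on $C$ is closed under perfect projection and $\mathcal A$ learns $C$ from error-free queries. On $f$ and on every $f_w$, it takes at most $t\ge1$ steps and asks at most $m$ membership and $e$ equivalence queries. Fixing variables does not increase circuit size, so if $\mathcal A$ runs in polynomial time then $t$ can be taken polynomial in $n$ and $\mathrm{size}(f)$.

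We use the accounting implicit in the bounds of [BBK08]. A simulated step of $\mathcal A$ costs one unit, and so does a command of the simulation, such as forwarding a query, locating the cell of an assignment, or submitting the current hypothesis. Counting bit operations instead multiplies the time by a polynomial in $n$, $t$ and $\ell$.

## 4 Learning using a Partition into Cells

The algorithm in Figure 1 maintains a partition $\mathcal P$ of $\{0,1\}^n$ into cells. A new cell $w$ of dimension $d\ge1$ gets a fresh copy $\mathcal A_w$ of $\mathcal A$ on $d$ variables, whose task is to learn $f_w$. A new point $w$ gets only a bit $h_w$, initially $0$. The *splitting rule* in line 4 will be chosen in Sections 5 and 6.

False answers may leave a copy unable to proceed: it may reach an illegal instruction, produce a malformed query or hypothesis, or be resumed after its output. Such a copy takes idle steps from then on.

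> **SPLIT-LEARN**$(\mathcal A)$
>
> 1. Let $\mathcal P$ consist of the single cell $\{0,1\}^n$.
> 2. While some copy $\mathcal A_w$ with $w\in\mathcal P$ is not waiting, do lines 3 and 4.
> 3. Execute one step of $\mathcal A_w$. If it asks $\mathrm{MQ}(y)$, forward the query as $(y,w)$. If it asks $\mathrm{EQ}(h)$ or outputs $h$, set $h_w\leftarrow h$ and let it wait.
> 4. If the splitting rule applies, discard $\mathcal A_w$ and replace $w$ in $\mathcal P$ by $0w$ and $1w$.
> 5. Ask an equivalence query with the hypothesis $H$ given by $H(y,w)=h_w(y)$ for $w\in\mathcal P$. On "Yes", output $H$ and halt.
> 6. Otherwise write the answer as $(y,w)$ with $w\in\mathcal P$. If $w$ is a point, flip $h_w$. If not, give $y$ to $\mathcal A_w$ as a counterexample and end its wait. Go to line 2.

Figure 1: *The simulation used in both models.*

The hypothesis $H$ is a circuit: it is the disjunction, over $w\in\mathcal P$, of "the input ends in $w$ and $h_w$ accepts its remaining bits".

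**Lemma 1** *As long as $\mathcal A_w$ has received only true answers, it has taken at most $t$ steps, asked at most $m$ membership queries, and received at most $e$ counterexamples.*

**Proof.** A true membership answer is $f(y,w)=f_w(y)$. A true counterexample $(y,w)$ satisfies $h_w(y)=H(y,w)\ne f(y,w)=f_w(y)$. So the copy follows an error-free run of $\mathcal A$ on $f_w\in C$. If that run reaches its output then $h_w\equiv f_w$, and no true counterexample can resume it. $\square$

**Lemma 2** *Let $s,\tau\ge1$. Suppose that at most $s$ cells of each dimension are ever split, and that no copy takes more than $\tau$ steps. Then at most $2ns+1$ cells are created, and the algorithm receives "Yes" in time $O(ns\tau)$.*

**Proof.** There are at most $ns$ splits, and each creates two cells. So there are at most $2ns+1$ cells and at most $(2ns+1)\tau$ simulated steps.

It remains to count counterexamples. A copy receives at most one for each step it takes. A point $w$ receives at most two. Indeed, its bit alternates, so one of the first two arrives when $h_w\ne f(w)$. That counterexample is true and makes the bit correct, after which $w$ can be returned neither truly nor falsely. Hence line 5 is executed $O(ns\tau)$ times, and the algorithm halts, which it does only on "Yes". $\square$

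## 5 The Algorithm for Limited Queries

**Theorem 3** *$C$ is learnable in time $O(n\ell t)$ from at most $(2n\ell+1)m$ limited membership queries and at most $(2n\ell+1)e+1$ equivalence queries. If $\mathcal A$ uses only membership queries, no equivalence query is needed.*

We run SPLIT-LEARN with the following rule.

> **Omission rule.** Split $w$ if the query just forwarded for $\mathcal A_w$ was answered "I don't know".

We also initialize the bit of each new point by one membership query, leaving it $0$ if no answer is given.

**Proof of Theorem 3.** A split cell contains an element of $L$. Cells of one dimension are disjoint, so at most $\ell$ of them are split. A copy whose query goes unanswered is discarded at once, so Lemma 1 applies to every copy. Lemma 2 with $s=\ell$ and $\tau=t$ gives the time bound and shows that there are at most $2n\ell+1$ cells.

Each copy asks at most $m$ membership queries and receives at most $e$ counterexamples. The same holds for a point. It asks one query, and $m\ge1$ if any split has occurred. It receives no counterexample, since either its bit is correct or it lies in $L$. Summing over the cells and adding the final equivalence query gives the query bounds.

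If $e=0$, no counterexample is ever returned. The first $H$ is then correct outside $L$ and can be output without asking. $\square$

## 6 The Algorithm for Malicious Queries

**Theorem 4** *$C$ is learnable in time $O(n(\ell+t)^2)$ from malicious membership and malicious equivalence queries, by a learner that knows neither $t$ nor $\ell$. If $\mathcal A$ uses only equivalence queries, so does this learner.*

Together, Theorems 3 and 4 give the main result of [BBK08].

**Corollary 5** *Let $C$ be closed under projection, or just under perfect projection, and learnable in polynomial time from membership and equivalence queries. Then, in both the limited and the malicious model, $C$ is learnable in time polynomial in $n$, $\mathrm{size}(f)$ and $\ell$.*

For Theorem 4 we keep counters $r_1,\dots,r_n$, initially $0$, and run SPLIT-LEARN as in Section 4 with the following rule.

> **Record rule.** Let $d$ be the dimension of $w$. If $\mathcal A_w$ has now taken more than $r_d$ steps, split $w$ and increase $r_d$ by one.

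**Proof of Theorem 4.** Fix $d$. The counter $r_d$ is the number of cells of dimension $d$ split so far. Since the rule is checked after every step, $r_d$ also bounds the number of steps taken by each copy of dimension $d$.

The $j$th split in dimension $d$ discards a copy that has taken $j$ steps. If $j>t$, then by Lemma 1 this copy received a false answer, so its cell contains an element of $L$. Cells of dimension $d$ are disjoint, so there are at most $\ell$ such splits. Therefore, at all times,
$$r_d\le t+\ell .$$
Lemma 2 with $s=\tau=t+\ell$ gives the time bound. The only membership queries asked are those forwarded from copies of $\mathcal A$, which proves the last assertion. $\square$

If $t$ is known, one can instead split a cell when its copy exceeds $t$ steps. By Lemma 1 every split cell then meets $L$. Lemma 2 with $s=\ell$ and $\tau=t+1$ gives time $O(n\ell t)$, which is the bound of [BBK08, Claim 23].
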